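# Uniqueness of optimal plans and the Clarke subdifferential of the squared Wasserstein distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the measures at which the Clarke subdifferential of $d_{\mathcal W}^2(\cdot,\sigma)$ on $\mathscr P_2(\mathbb R^d)$ is a singleton. This subdifferential retains only the barycentric projections of the optimal plans. We show that it nevertheless detects non-uniqueness: if $\sigma$ has compact support, or if $d\le2$, it is a singleton exactly when the optimal plan is unique, whether or not that plan is induced by a map. As a consequence, a generic smooth deformation of one marginal makes the optimal plan unique. The criterion is sharp in two respects. In $\mathbb R^3$ it fails for unbounded targets with arbitrarily light tails. Its analogue for the cost $|x-y|^r$ fails for compactly supported measures, for every exponent $r>1$ other than $2$.

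## 1 Introduction

We study the first-order information carried by the Clarke subdifferential on $\mathscr P_2(\mathbb R^d)$, which Urrea and Treumún [16] introduced in order to state a non-smooth Pontryagin maximum principle. Their model cost is the squared Wasserstein distance, for which [16, Theorem 4.3] gives

$$
\partial_C d_{\mathcal W}^2(\cdot,\sigma)(\mu)=\overline{\operatorname{conv}}\,\big\{2\,\mathrm{id}-2\mathcal B[\gamma]:\gamma\in\Gamma_o(\mu,\sigma)\big\}\subset L^2_\mu . \tag{1.1}
$$

An optimal plan $\gamma$ enters this formula only through its conditional mean $\mathcal B[\gamma]$. This leads to the following question.

*If there is only one Clarke subgradient, is there only one optimal plan?*

Two optimal plans can easily share their conditional mean, as one sees by placing $\mu$ and $\sigma$ on orthogonal lines. The question is whether all of them can do so without being equal.

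The closest earlier result is due to Alfonsi and Jourdain [2], building on [3]. They prove that $d_{\mathcal W}^2(\cdot,\sigma)$ is differentiable in the sense of Lions if and only if the optimal plan is unique and induced by a map. They also observe that equality of the barycentric projections is a strictly weaker property, but their example is one-dimensional and its optimal plan is unique. For singular marginals, uniqueness has been studied through the geometry of the supports [6] and through chains and cycles in the contact set [4, 7, 14]. It holds after a generic perturbation of the whole cost function [10, 14], and for finitely supported measures in general position [8]. We have not found the question above in the literature.

Our answer has two parts. First, the implication holds when $\sigma$ is concentrated within bounded distance of a plane. It also holds when the non-atomic part of $\mu$ does not charge sets of codimension two. This gives a differential characterization of uniqueness that allows mass splitting. It also gives generic uniqueness for the quadratic cost itself, with no regularity of the marginals. For compact targets the mechanism is algebraic: if all optimal plans have the same barycentric projection, then the perturbations of an optimal plan can be multiplied by polynomials in $y$.

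Second, the implication is false in general. We construct measures on $\mathbb R^3$, with arbitrarily light tails, whose optimal plans form a non-trivial segment on which $\mathcal B$ is constant. The same construction gives compactly supported counterexamples for every cost $|x-y|^r$ with $r>1$, $r\ne2$. Thus, in dimension at least three, the validity of the criterion on compact sets characterizes the exponent $2$.

Our use of bounded densities with vanishing marginals, and of their duality with $L^1$ approximation, comes from the extremality criterion of Douglas and Lindenstrauss [5, 11]. The counterexamples come from a Baire argument in the spirit of the genericity of ergodic measures [15]. See [12] for other constructions of pathological extremal plans.

**Structure of the paper.** Section 2 states the assumptions and results. Section 3 collects three lemmas on optimal plans. Section 4 proves the uniqueness criterion, and Section 5 constructs the counterexamples. Appendix A solves a functional equation needed when $r\neq2$.

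## 2 Formulation of the problem

### 2.1 Preliminaries and notation

Let $r\in(1,\infty)$. Throughout, $\mu,\sigma\in\mathscr P_2(\mathbb R^d)$, and both have compact support whenever $r\ne2$. We write $\Gamma(\mu,\sigma)$ for the set of transport plans and

$$
\mathcal T_r(\mu,\sigma):=\min_{\gamma\in\Gamma(\mu,\sigma)}\int|x-y|^r\,d\gamma .
$$

The set of minimizers is $\Gamma_o^r(\mu,\sigma)$. Thus $d_{\mathcal W}^2=\mathcal T_2$ and $\Gamma_o=\Gamma_o^2$. For $\gamma=\mu(dx)\gamma_x(dy)$, set

$$
\mathcal B[\gamma](x):=\int y\,d\gamma_x(y),\qquad \Xi_r[\gamma](x):=r\int|x-y|^{r-2}(x-y)\,d\gamma_x(y),
$$

so that $\Xi_2[\gamma]=2\,\mathrm{id}-2\mathcal B[\gamma]$.

Following [16], the Clarke subdifferential $\partial_C\mathcal G(\mu)$ of a locally Lipschitz functional $\mathcal G$ consists of the fields $\Xi\in L^2_\mu$ such that

$$
\langle\Xi,v\rangle_\mu\le\limsup_{\nu\to\mu,\ t\searrow0}\frac{\mathcal G((\mathrm{id}+tv)_\#\nu)-\mathcal G(\nu)}t
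$$

for every continuous field $v$ of at most linear growth. We use it only through (1.1).

For a signed measure $\theta$, we denote by $\theta^\pm$ its positive and negative parts. The total variation norm of a signed or vector measure is $\|\cdot\|$.

### 2.2 Setting of the problem

We say that a functional $\mathcal G$ is *differentiable along deformations* at $\mu$ if $t\mapsto\mathcal G((\mathrm{id}+tv)_\#\mu)$ is differentiable at $0$ for every $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Either of the following assumptions will suffice.

**Assumption 1** (Target). There is a linear subspace $V\subset\mathbb R^d$ with $\dim V\le2$ such that $\operatorname{dist}(\cdot,V)$ is bounded on $\operatorname{supp}\sigma$.

**Assumption 2** (Source). We have $d\ge3$, and the non-atomic part of $\mu$ vanishes on every Lipschitz image of $\mathbb R^{d-2}$.

### 2.3 Main results

**Theorem 2.1** (Uniqueness criterion). *Assume [A1] or [A2]. The following are equivalent.*

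1. *$\partial_Cd_{\mathcal W}^2(\cdot,\sigma)(\mu)$ is a singleton.*
2. *$d_{\mathcal W}^2(\cdot,\sigma)$ is differentiable along deformations at $\mu$.*
3. *$\mathcal B$ is constant on $\Gamma_o(\mu,\sigma)$.*
4. *$\Gamma_o(\mu,\sigma)$ is a singleton.*

For $k\in\mathbb N$, let $C_0^k$ be the closure of $C_c^\infty(\mathbb R^d;\mathbb R^d)$ in the $C^k$ norm.

**Corollary 2.2** (Generic uniqueness). *Assume [A1], and let $\mu\in\mathscr P_2(\mathbb R^d)$ be arbitrary. For all $v\in C_0^k$ outside a countable union of Lipschitz hypersurfaces, there is exactly one optimal plan between $(\mathrm{id}+v)_\#\mu$ and $\sigma$. In particular, this holds for a residual set of $v$.*

**Theorem 2.3** (Failure of the criterion). *Let $d\ge3$ and $r\in(1,\infty)$. There are $\mu,\sigma$ such that $\mathcal T_r(\cdot,\sigma)$ is differentiable along deformations at $\mu$, while $\Gamma^r_o(\mu,\sigma)$ is a segment whose endpoints are mutually singular. They can be chosen as follows.*

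1. *If $r=2$, then $\mu$ is carried by two lines, and both measures integrate any prescribed continuous function $\Psi:\mathbb R^d\to[0,\infty)$. Moreover, $\partial_Cd_{\mathcal W}^2(\cdot,\sigma)(\mu)$ is a singleton.*
2. *If $r\ne2$, then both measures have compact support, and $\mu$ is carried by three segments.*

**Remark 2.4** (On the assumptions). [A1] covers all compactly supported targets, and all targets when $d\le2$. [A2] allows atoms and measures with a density on a hypersurface, for which uniqueness can fail. By Theorem 2.3, the bound $\dim V\le2$ cannot be relaxed to $\dim V\le3$, and no moment condition can replace it.

**Remark 2.5** (On the maximum principle). Consider the terminal cost $d_{\mathcal W}^2(\cdot,\sigma)$ under [A1]. The inclusion $\zeta^*_{\mathcal J}\in\partial_C\mathcal J(\mu_T^*)$ in [16, Theorem 2.1] then determines the terminal subgradient exactly when the optimal plan from $\mu_T^*$ to $\sigma$ is unique.

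## 3 Preliminaries on optimal plans

We begin with a version of Danskin's envelope formula; compare [9, Lemma 2.1].

**Lemma 3.1.** *Let $v\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. The right and left derivatives of $t\mapsto\mathcal T_r((\mathrm{id}+tv)_\#\mu,\sigma)$ at $0$ are, respectively, the minimum and the maximum of $\langle\Xi_r[\gamma],v\rangle_\mu$ over $\Gamma_o^r(\mu,\sigma)$.*

*Proof.* For a Borel map $T$, the gluing lemma shows that every plan between $T_\#\mu$ and $\sigma$ has the form $(T\times\mathrm{id})_\#\gamma$ with $\gamma\in\Gamma(\mu,\sigma)$. The function in question is therefore

$$
\min_{\Gamma(\mu,\sigma)}(I_0+tI_1)+o(t),\qquad I_0(\gamma):=\int|x-y|^rd\gamma,\quad I_1(\gamma):=\langle\Xi_r[\gamma],v\rangle_\mu .
$$

Both functionals are narrowly continuous on the compact set $\Gamma(\mu,\sigma)$. If $t>0$ and $\gamma_t$ minimizes $I_0+tI_1$, then

$$
I_1(\gamma_t)\le\frac{\min(I_0+tI_1)-\min I_0}{t}\le\min_{\Gamma_o^r(\mu,\sigma)}I_1 .
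$$

Limit points of $\gamma_t$ as $t\searrow0$ are optimal, which gives the right derivative. Replacing $v$ by $-v$ gives the left one. ∎

Hence $\mathcal T_r(\cdot,\sigma)$ is differentiable along deformations at $\mu$ if and only if $\Xi_r$ is constant on $\Gamma_o^r(\mu,\sigma)$. Together with (1.1), this shows that statements 1–3 of Theorem 2.1 are equivalent for all $\mu,\sigma$. They clearly follow from statement 4.

In the next two lemmas, $r=2$, **$\mathcal B$ is constant on $\Gamma_o(\mu,\sigma)$**, and $\gamma$ is a fixed optimal plan.

**Lemma 3.2** (Perturbations). *Let $\theta$ be a finite signed measure on $\mathbb R^d\times\mathbb R^d$ with zero marginals. Suppose that, for some $C>0$, either $|\theta|\le C\gamma$, or else $\theta\ge-C\gamma$ and $\int\langle x,y\rangle d\theta\ge0$. Then*

$$
\int\langle a(x),y\rangle\,d\theta=0\qquad\text{for every bounded Borel }a:\mathbb R^d\to\mathbb R^d .
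$$

*Proof.* The marginals of $\theta^+$ equal those of $\theta^-\le C\gamma$, so the integrals are defined. In the second case, $\gamma+\theta/C$ is a plan whose cost is at most that of $\gamma$. It is therefore optimal and has the same barycentric projection. In the first case, apply the second to $\theta$ or to $-\theta$. ∎

**Lemma 3.3** (Cycles). *Let $k\ge2$, and let $(X_i,Y_i)$, $i\in\mathbb Z/k\mathbb Z$, be random pairs whose laws are bounded by a multiple of $\gamma$. Then the event*

$$
A:=\Big\{\text{the }X_i\text{ are distinct},\quad Y_0\ne Y_1,\quad \sum_i\langle X_{i+1}-X_i,Y_i\rangle\ge0\Big\}
$$

*has probability zero. In particular, for two such pairs, almost surely*

$$
\langle X_0-X_1,Y_0-Y_1\rangle=0\quad\Longrightarrow\quad X_0=X_1\ \text{ or }\ Y_0=Y_1. \tag{3.1}
$$

*Proof.* For every event $A'\subset A$, Lemma 3.2 applies to

$$
\theta:=\mathbb E\Big[\mathbf 1_{A'}\sum_i\big(\delta_{(X_{i+1},Y_i)}-\delta_{(X_i,Y_i)}\big)\Big].
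$$

Since $A'$ is arbitrary, $\sum_i\langle a(X_i),Y_{i-1}-Y_i\rangle=0$ almost surely on $A$. This holds simultaneously for the countably many fields $a=\mathbf 1_Be_j$, where $B$ is a rational ball and $e_j$ a coordinate vector. A ball containing $X_1$ and no other $X_i$ gives $Y_0=Y_1$. Thus $A$ is negligible. ∎

## 4 The uniqueness criterion

### 4.1 Proof of Theorem 2.1

Assume that $\mathcal B$ is constant on $\Gamma_o(\mu,\sigma)$ and that $\gamma_1\ne\gamma_2$ are optimal. Set

$$
\gamma:=\tfrac12(\gamma_1+\gamma_2),\qquad\tau:=\gamma_1-\gamma_2 .
$$

By [17, Theorem 2.12], $\gamma$ is concentrated on the graph of $\partial\varphi$ for a proper lower semicontinuous convex function $\varphi$.

Under [A1], let $V$ be as in that assumption. Under [A2], let $V:=\mathbb R^d$. In both cases, the orthogonal projection $\Pi$ onto $V^\perp$ is bounded on $\operatorname{supp}\sigma$. Put $\xi(x,y):=(x,\Pi y)$.

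**Step 1** (Multiplication by polynomials).

Let $\mathcal K$ be the vector space of signed measures $\theta$ with zero marginals and $|\theta|\le C\gamma$ for some $C$. It contains $\tau$.

Let $\theta\in\mathcal K$, and let $\ell$ be a linear form that is bounded on $\operatorname{supp}\sigma$. The second marginal of $\ell(y)\theta$ vanishes because that of $\theta$ does. Its first marginal vanishes by Lemma 3.2. Hence $\ell(y)\theta\in\mathcal K$.

By induction, $b(\Pi y)\tau\in\mathcal K$ for every polynomial $b$. Using Lemma 3.2 once more, we obtain, for every bounded Borel scalar function $a$,

$$
\int a(x)b(\Pi y)\,d\tau=0,\qquad\int a(x)b(\Pi y)\,y\,d\tau=0 .
$$

The Weierstrass theorem gives

$$
\xi_\#\tau=0,\qquad\xi_\#(y\,\tau)=0. \tag{4.1}
$$

If $\sigma$ has compact support, we may take $V=\{0\}$. Then $\xi$ is the identity and $\tau=0$, which settles this case.

**Step 2** (A stationary chain without repetitions).

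Normalize $\tau^\pm$ to probability measures $\rho^\pm$. They are bounded by a multiple of $\gamma$, and there is a Borel set $G$ with $\rho^+(G)=1$ and $\rho^-(G)=0$. They have the same second marginal and, by (4.1), the same image under $\xi$.

Start from $(X_0,Y_0)\sim\rho^+$. Draw $X_{n+1}$ from the $\rho^-$-conditional law of $x$ given $y=Y_n$. Then draw $Y_{n+1}$ from the $\rho^+$-conditional law of $y$ given $\xi=(X_{n+1},\Pi Y_n)$. This defines a stationary Markov chain with

$$
(X_n,Y_n)\sim\rho^+,\qquad(X_{n+1},Y_n)\sim\rho^-,\qquad Y_n-Y_0\in V .
$$

The first pair lies in $G$ and the second does not. Hence, almost surely,

$$
X_{n+1}\ne X_n,\qquad Y_{n+1}\ne Y_n\qquad\text{for all }n. \tag{4.2}
$$

We claim that

$$
\text{almost surely, the points }X_0,X_1,X_2,\dots\text{ are distinct.} \tag{4.3}
$$

Otherwise, consider a repetition with the shortest gap. By stationarity, there is $k\ge2$ such that, with positive probability, $X_0,\dots,X_{k-1}$ are distinct and $X_k=X_0$. Since $Y_i\in\partial\varphi(X_i)\cap\partial\varphi(X_{i+1})$, on this event

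$$
\sum_{i<k}\langle X_{i+1}-X_i,Y_i\rangle=\sum_{i<k}\big(\varphi(X_{i+1})-\varphi(X_i)\big)=0 .
$$

In view of (4.2), this contradicts Lemma 3.3.

**Step 3** (The fibers contain triangles).

We claim that, almost surely,

$$
\partial\varphi(X_0)\cap(\Pi Y_0+V)\ \text{ contains three non-collinear points.} \tag{4.4}
$$

Let $\rho:=\frac12(\rho^++\rho^-)$. Denote by $\rho_\xi$ and $\rho^\pm_\xi$ the conditional laws of $y$ given $\xi$. For almost every value of $\xi$, the measures $\rho^\pm_\xi$ are mutually singular and, by (4.1), have the same mean. Therefore $\rho_\xi$ is not carried by two points, and three independent samples from it are distinct with positive probability. It suffices to show that such samples are almost never both distinct and collinear.

Let $(X,Y)\sim\rho$, and let $Y',Y''$ be conditionally independent copies of $Y$ given $\xi(X,Y)$. Draw $X'$ from the conditional law of $x$ given $y=Y$, using $\rho^-$ if $(X,Y)\in G$ and $\rho^+$ otherwise. Then $X'\ne X$, and the pairs $(X',Y)$, $(X,Y')$, $(X,Y'')$ all have law $\rho$. By monotonicity of $\partial\varphi$,

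$$
\langle X-X',Y'-Y\rangle\ge0,\qquad\langle X-X',Y''-Y\rangle\ge0 .
$$

If $Y$ lies strictly between $Y'$ and $Y''$, both products vanish. By (3.1), this has probability zero. Since $Y,Y',Y''$ are exchangeable, (4.4) follows.

**Step 4** (Recurrence).

*Assume [A1].* By (4.4), $\dim V=2$ and $\partial\varphi(X_n)$ contains a disc in the plane $\Pi Y_n+V$. Enumerate the closed rational discs $B_1,B_2,\dots$ of $V\cong\mathbb R^2$, and set

$$
N_n:=\min\{j:\Pi Y_n+B_j\subset\partial\varphi(X_n)\}.
$$

This is measurable because the graph of $\partial\varphi$ is closed. The sequence $(N_n)$ is stationary and integer-valued. By Poincaré recurrence, almost surely $N_k=N_0$ for some $k\ge1$.

The sets $\partial\varphi(X_0)$ and $\partial\varphi(X_k)$ then share a disc parallel to $V$, so monotonicity gives $X_k-X_0\perp V$. Apply (3.1) to $(X_0,Y_0)$ and $(X_k,Y_k)$, and then to $(X_0,Y_0)$ and $(X_k,Y_{k-1})$. Since $X_k\ne X_0$, we get $Y_k=Y_0=Y_{k-1}$. This contradicts (4.2).

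*Assume [A2].* Let $\Sigma:=\{x:\dim\partial\varphi(x)\ge2\}$. This set is covered by countably many Lipschitz images of $\mathbb R^{d-2}$ [1, 18]. Indeed, if $x\in\Sigma$, the convex set $x+\partial\varphi(x)$ meets an affine subspace obtained by assigning rational values to two coordinates. The $1$-Lipschitz resolvent $(\mathrm{id}+\partial\varphi)^{-1}$ maps any point of this intersection to $x$.

By (4.4), the law of $X_0$ is carried by $\Sigma$. It is bounded by a multiple of $\mu$, so [A2] makes it purely atomic. Poincaré recurrence now contradicts (4.3). ∎

### 4.2 Proof of Corollary 2.2

We use the classical link between generic uniqueness and differentiability of convex functions, as in [10, 13]. The function

$$
M(v):=\max_{\gamma\in\Gamma(\mu,\sigma)}\int\langle x+v(x),y\rangle\,d\gamma
$$

is convex and Lipschitz on $C_0^k$. By Zajíček's theorem [18], a continuous convex function on a separable Banach space is Gâteaux differentiable outside a countable union of Lipschitz hypersurfaces.

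Let $v$ be a point of differentiability and put $T:=\mathrm{id}+v$. Every maximizer $\gamma$ defines a subgradient $w\mapsto\langle w,\mathcal B[\gamma]\rangle_\mu$ of $M$ at $v$. Thus all maximizers have the same barycentric projection.

Every $\eta\in\Gamma_o(T_\#\mu,\sigma)$ equals $(T\times\mathrm{id})_\#\gamma$ for a maximizer $\gamma$. For bounded Borel $a$,

$$
\langle a,\mathcal B[\eta]\rangle_{T_\#\mu}=\langle a\circ T,\mathcal B[\gamma]\rangle_\mu .
$$

Hence $\mathcal B[\eta]$ does not depend on $\eta$, and Theorem 2.1 applies. ∎

## 5 Construction of the counterexamples

Step 1 above relied on non-constant bounded functions by which perturbations could be multiplied. In this section we show how to build a counterexample when there are no such functions.

### 5.1 First integrals

Let $P,Q$ be non-empty closed subsets of Euclidean spaces, without isolated points, and let $Z:=P\times Q$. Let $\kappa_1,\kappa_2:Z\to\mathbb R^3$ be continuous maps whose first components equal $1$. For a signed measure $\theta$ on $Z$ that integrates them, set

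$$
\mathsf D\theta=(\mathsf D_1\theta,\mathsf D_2\theta):=\big(\pi^1_\#(\kappa_1\theta),\ \pi^2_\#(\kappa_2\theta)\big),
$$

where $\pi^1,\pi^2$ are the projections onto $P,Q$.

We call $F:Z\to\mathbb R$ a *first integral* if there are maps $a:P\to\mathbb R^3$ and $b:Q\to\mathbb R^3$, with no regularity required, such that

$$
F(p,q)=\langle a(p),\kappa_1(p,q)\rangle=\langle b(q),\kappa_2(p,q)\rangle\qquad\text{on }Z. \tag{5.1}
$$

First integrals form a vector space $\mathcal F$ containing the constants. We assume the following.

- **(H1)** For every $p$, the vectors $\kappa_1(p,q)$, $q\in Q$, span $\mathbb R^3$. For every $q$, the vectors $\kappa_2(p,q)$, $p\in P$, span $\mathbb R^3$.
- **(H2)** $\mathcal F$ is finite-dimensional, and its only bounded elements are the constants.

**Proposition 5.1.** *Let $\Theta\ge|\kappa_1|+|\kappa_2|$ be continuous on $Z$. There are a probability measure $\lambda$ on $Z$ with $\int\Theta\,d\lambda<\infty$ and a Borel function $\chi:Z\to\{-1,1\}$ such that:*

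1. *$\mathsf D(\chi\lambda)=0$;*
2. *if $f\in L^\infty_\lambda$ and $f\lambda$ has zero marginals, then $f$ is a constant multiple of $\chi$.*

We first prove three algebraic facts. By (H1), the maps $a,b$ in (5.1) are determined by $F$. A pair $\Delta=(\alpha,\beta)$ of finitely supported $\mathbb R^3$-valued measures on $P$ and $Q$ therefore defines a linear form on $\mathcal F$:

$$
\Phi_\Delta(F):=\int a\cdot d\alpha-\int b\cdot d\beta .
$$

**Lemma 5.2.** *In the following statements, all measures are finitely supported.*

1. *If $\Phi_\Delta=0$, then $\Delta=\mathsf D\theta$ for some $\theta$.*
2. *If $\Phi\in\mathcal F^*$ and $|\Phi(1)|\le1$, there is $\theta$ with $\|\theta\|\le2$ and $\int F\,d\theta=\Phi(F)$ for all $F\in\mathcal F$.*
3. *For every compact $K\subset Z$, there are a compact $K'\subset Z$ and $C>0$ with the following property. For each $\theta$ on $K$ there is $\theta'$ on $K'$ with $\mathsf D\theta'=\mathsf D\theta$ and $\|\theta'\|\le C\|\mathsf D\theta\|$.*

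*Proof.* 1. Every linear form on the space of pairs $(\alpha,\beta)$ is $\int a\cdot d\alpha-\int b\cdot d\beta$ for some maps $a,b$. It annihilates the range of $\mathsf D$ exactly when the second equality in (5.1) holds. The claim follows by algebraic duality.

2. Point evaluations span $\mathcal F^*$, since $\mathcal F$ is finite-dimensional. The infimum $\mathcal N(\Phi)$ of $\|\theta\|$ over the measures representing $\Phi$ is therefore a seminorm on $\mathcal F^*$. By Hahn–Banach, there is $F\in\mathcal F$ with $\Phi(F)=\mathcal N(\Phi)$ and $|\Phi'(F)|\le\mathcal N(\Phi')$ for all $\Phi'\in\mathcal F^*$. Taking point evaluations for $\Phi'$ gives $|F|\le1$. By (H2), $F$ is constant, so $\mathcal N(\Phi)\le|\Phi(1)|\le1$.

3. By (H1), continuity and compactness, there are a finite set $Q_0\subset Q$ and $C>0$ such that, for each $p\in\pi^1(K)$, every $\zeta\in\mathbb R^3$ can be written as

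$$
\zeta=\sum_{q\in Q_0}c_q\,\kappa_1(p,q),\qquad\sum_q|c_q|\le C|\zeta| .
$$

Hence there is $\theta_1$ on $\pi^1(K)\times Q_0$ with $\mathsf D_1\theta_1=\mathsf D_1\theta$ and $\|\theta_1\|\le C\|\mathsf D\theta\|$. In the same way, for a fixed finite set $P_0$, there is $\theta_2$ on $P_0\times\pi^2(K)$ with $\mathsf D_2\theta_2=\mathsf D_2\theta$ and a similar bound.

The remainder $\mathsf D(\theta-\theta_1-\theta_2)$ has norm $O(\|\mathsf D\theta\|)$. It belongs to the space of elements of the range of $\mathsf D$ that are supported on $P_0\sqcup Q_0$. This space is finite-dimensional. Fix a linear right inverse of $\mathsf D$ on it, and add its value at the remainder to $\theta_1+\theta_2$. ∎

### 5.2 Proof of Proposition 5.1

Regard $(p,q,s)\in\mathsf E:=Z\times\{-1,1\}$ as an edge, directed from $p$ to $q$ if $s=1$ and from $q$ to $p$ if $s=-1$. For a function $u$ on the disjoint union $P\sqcup Q$, set

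$$
\nabla u(p,q,s):=s\,\big(u(q)-u(p)\big).
$$

A positive measure $m$ on $\mathsf E$ is a pair $(m_+,m_-)$ of positive measures on $Z$. We call it *balanced* if $\mathsf D(m_+-m_-)=0$. In that case, $\int\nabla u\,dm=0$ for every bounded Borel $u$.

Say that $m_n\to m$ if $\Theta m_n\to\Theta m$ narrowly as finite measures. Let $\mathcal M$ be the closure, in this topology, of the finitely supported balanced probability measures. Through $m\mapsto\Theta m$, it is a closed subset of the Polish space of finite positive measures on $\mathsf E$. Its elements are balanced probability measures, since $1/\Theta$ and $\kappa_i/\Theta$ are bounded.

For $g\in C_c(\mathsf E)$ and $\varepsilon>0$, consider the open set

$$
\mathcal O(g,\varepsilon):=\Big\{m\in\mathcal M:\ \int|g-c-\nabla u|\,dm<\varepsilon\ \text{ for some }c\in\mathbb R,\ u\in C_b(P\sqcup Q)\Big\}.
$$

In Steps 1–3 we show that it is dense. It suffices to approximate a finitely supported balanced probability measure $m$.

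**Step 1** (Unfolding the edges into levels).

We work with finite networks whose vertices are pairs formed by a point of $P\sqcup Q$ and an integer *level*. Each edge has a label $(p,q,s)\in\mathsf E$ and a weight $w>0$. It joins a vertex $(p,i)$ to a vertex $(q,i')$, in the direction given by $s$. The *defect* of level $i$ is

$$
\Delta_i:=\Big(\sum sw\,\kappa_1(p,q)\,\delta_p,\ \sum sw\,\kappa_2(p,q)\,\delta_q\Big).
$$

The first sum runs over the edges whose $P$-end is at level $i$, and the second over those whose $Q$-end is at level $i$. Observe that $\Phi_{\Delta_i}(1)$ is the total weight of the tails at level $i$ minus that of the heads.

Fix an integer $N>3/\varepsilon$. For $e\in\operatorname{supp}m$, set

$$
c:=\int g\,dm,\qquad j(e):=\lfloor N(g(e)-c)\rfloor,\qquad L:=1+\max_e|j(e)| .
$$

Then $|\int j\,dm|\le1$. Let $n>4L$, and denote by $[i]$ the point of $\{L,\dots,n-L\}$ nearest to $i$. For each $e\in\operatorname{supp}m$ and each $i=1,\dots,n$, create an edge with label $e$ and weight $m(\{e\})$. Place its tail at level $[i]$ and its head at level $[i+j(e)]$.

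A level strictly between $L$ and $n-L$ contains exactly one tail and one head of each label. Its defect is $\mathsf D(m_+-m_-)=0$. The bottom level $L$ contains $L$ tails and $L-j(e)$ heads with label $e$. Its defect $\Delta$ is therefore independent of $n$, and

$$
|\Phi_\Delta(1)|=\Big|\int j\,dm\Big|\le1 .
$$

The defects add up to $n\,\mathsf D(m_+-m_-)=0$, so the top level has defect $-\Delta$.

**Step 2** (Closing the network).

By Lemma 5.2(2), there is $\theta$ with $\|\theta\|\le2$ that represents $-\Phi_\Delta$. Turn each atom of $\theta$ into an edge, with the sign and absolute mass of that atom as its sign and weight. Place its $P$-end at the bottom level and its $Q$-end at the top level. The two defects become

$$
\Delta+(\mathsf D_1\theta,0)\qquad\text{and}\qquad-\Delta+(0,\mathsf D_2\theta).
$$

By (5.1), the associated linear forms are $F\mapsto\pm\big(\Phi_\Delta(F)+\int F\,d\theta\big)$, and so they vanish. By Lemma 5.2(1), each of these defects can be cancelled by finitely many further edges lying within its own level.

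All defects now vanish. The labels and weights of the edges added in this step do not depend on $n$. Hence the normalized distribution of labels converges to $m$ as $n\to\infty$.

Give the value $u:=i/N$ to the vertices of level $i$. We estimate $|g-c-\nabla u|$ on three classes of edges.

- On an edge of Step 1 unaffected by the truncation $[\cdot]$, we have $\nabla u=j(e)/N$, so the error is at most $1/N$.
- The edges coming from $\theta$ have total weight at most $2$, and on them $|\nabla u|\le n/N$.
- The remaining edges have total weight bounded independently of $n$, and on them $|\nabla u|\le L/N$.

The total weight is at least $n$. The weighted mean of $|g-c-\nabla u|$ is therefore at most $3/N+O(1/n)$. Fix $n$ so large that this mean is less than $\varepsilon$ and that the distribution of labels lies in a prescribed open neighborhood of $m$.

**Step 3** (Separating the vertices).

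Let $\delta>0$. Since $P$ and $Q$ have no isolated points, we can replace each vertex $(p,i)$ by a point of $P$ within $\delta$ of $p$, and likewise for $Q$, in such a way that all the new points are distinct. After normalization, the edges define a probability measure $m^\delta$ on $\mathsf E$. The values of $u$ extend to a continuous function $u^\delta:P\sqcup Q\to[0,n/N]$.

As $\delta\to0$, the mass of $\mathsf D(m^\delta_+-m^\delta_-)$ at each displaced vertex tends to the corresponding atom of the defect, which is zero. Thus $\|\mathsf D(m_+^\delta-m_-^\delta)\|\to0$. Lemma 5.2(3) gives finitely supported measures $\theta_\delta$ on a fixed compact set with

$$
\mathsf D\theta_\delta=\mathsf D(m_+^\delta-m_-^\delta),\qquad\|\theta_\delta\|\to0 .
$$

The pair $(m_+^\delta+\theta_\delta^-,\ m_-^\delta+\theta_\delta^+)$ is balanced. Its normalization converges to the distribution of labels of Step 2. Since $g$ is continuous and $u^\delta$ is bounded uniformly in $\delta$, the integral of $|g-c-\nabla u^\delta|$ against it converges to the mean computed in Step 2. This proves that $\mathcal O(g,\varepsilon)$ is dense.

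**Step 4** (Baire's theorem).

The set of $m\in\mathcal M$ for which $m_++m_-$ is not a Dirac mass is open. It is non-empty, as one sees by taking $m_+=m_-$ supported on two points. By Baire's theorem, it contains a measure $m$ that belongs to $\mathcal O(g,1/k)$ for all $k\geq1$ and all $g$ in a countable uniformly dense subset of $C_c(\mathsf E)$. Set $\lambda:=m_++m_-$.

We claim that, for $h\in L^\infty_m$,

$$
\int h\,\nabla u\,dm=0\ \text{ for all }u\in C_b(P\sqcup Q)\quad\Longrightarrow\quad h\text{ is constant}. \tag{5.2}
$$

Indeed, $h-\int h\,dm$ is bounded and annihilates all the functions $c+\nabla u$. By the choice of $m$, these are dense in $L^1_m$.

If $m_+=m_-$, every bounded function of $(p,q)$ satisfies the hypothesis of (5.2). This is impossible because $\lambda$ is not a Dirac mass. Thus

$$
\chi:=\frac{d(m_+-m_-)}{d\lambda}
$$

is not the zero function, and $\mathsf D(\chi\lambda)=0$.

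Let $f\in L^\infty_\lambda$ be such that $f\lambda$ has zero marginals. Then (5.2) applies to $h=sf(p,q)$. Hence $f(p,q)=c_fs$ holds $m$-almost everywhere, for a constant $c_f$. Taking $f=\chi$ shows that $s$ is almost everywhere a function of $(p,q)$. Since $\chi$ is the conditional mean of $s$ given $(p,q)$, we conclude that $\chi=s$. Therefore $|\chi|=1$ and $f=c_f\chi$ almost everywhere. ∎

### 5.3 Proof of Theorem 2.3

It suffices to work in $\mathbb R^3\subset\mathbb R^d$.

**Step 1** (Two skew lines).

For $p,q\in\mathbb R$, set

$$
x_1(p):=(p,0,1),\qquad x_2(q):=(0,q,-1),\qquad y(p,q):=(p,q,z),\quad z:=\frac{q^2-p^2}4 .
$$

The points $x_1(p)$ and $x_2(q)$ are the orthogonal projections of $y(p,q)$ onto the lines $x_1(\mathbb R)$ and $x_2(\mathbb R)$. They are at the same distance $R$ from $y(p,q)$, where

$$
R^2=q^2+(z-1)^2=p^2+(z+1)^2=\tfrac1{16}\big((q-p)^2+4\big)\big((q+p)^2+4\big). \tag{5.3}
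$$

With $\omega:=R^{r-2}$, define

$$
\kappa_1:=\big(1,\ \omega q,\ \omega(z-1)\big),\qquad\kappa_2:=\big(1,\ \omega p,\ \omega(z+1)\big). \tag{5.4}
$$

The last two entries of $\kappa_i$ are the components of $|y-x_i|^{r-2}(y-x_i)$ that do not vanish identically.

Condition (H1) holds on any product of non-degenerate intervals. Indeed, fix $p$ and suppose that $c_0+\omega\,(c_1q+c_2(z-1))$ vanishes on an interval of $q$. By analyticity it vanishes on $\mathbb R$. The polynomial $c_1q+c_2(z-1)$ has a real zero, so $c_0=0$, and then $c_1=c_2=0$. The argument for $\kappa_2$ is the same.

**Step 2** (Verification of (H2)).

If $r=2$, take $P=Q=\mathbb R$. A first integral has degree at most two in each variable separately, so it is a polynomial by Lagrange interpolation. A bounded polynomial is constant, and (H2) follows.

If $r\ne2$, we add a third line. Take $P:=[0,1]$ and $Q:=[0,1]\times\{0,1\}$. On the first copy of $[0,1]$ in $Q$, use the formulas above. For the second copy, consider the isometry

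$$
\Lambda(\zeta_1,\zeta_2,\zeta_3):=(\zeta_1+1,\ \zeta_2,\ 2-\zeta_3),
$$

which maps $x_1(p-1)$ to $x_1(p)$. Replace $x_2(q)$ by $\Lambda x_2(q)=(1,q,3)$, and $y(p,q)$ by $\Lambda y(p-1,q)$. Accordingly, replace $\kappa_i(p,q)$ by $\kappa_i(p-1,q)$ with the sign of its last entry reversed. Condition (H1) still holds.

Let $F$ be a first integral, with $a$ as in (5.1). Lemma A.1, applied on each of the two copies, gives constants such that

$$
a(p)=(c_0,\ c_1p,\ 0)=(c_0',\ c_1'(p-1),\ 0)\qquad\text{for all }p\in[0,1].
$$

Hence $c_1=0$ and $F$ is constant. This proves (H2).

In both cases, $x_1$, $x_2$ and $y$ are injective, and the sets $x_1(P)$ and $x_2(Q)$ are disjoint. The points of

$$
S:=x_1(P)\cup x_2(Q)
$$

nearest to $y(p,q)$ are exactly $x_1(p)$ and $x_2(q)$. When $r\ne2$, this follows from $|z|\le\frac14$: we have $R<2$, whereas the remaining segment is at distance at least $\frac{11}4$.

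**Step 3** (The optimal plans).

Apply Proposition 5.1. When $r=2$, we may assume that $\Psi\ge|\cdot|^2$, and we choose

$$
\Theta:=|\kappa_1|+|\kappa_2|+\Psi(x_1)+\Psi(x_2)+\Psi(y).
$$

Regard $x_1,x_2$ as maps on $Z$, and set

$$
\sigma:=y_\#\lambda,\qquad\mu:=\tfrac12(x_1)_\#\lambda+\tfrac12(x_2)_\#\lambda .
$$

These measures have the required support and integrability properties. For a Borel function $f:Z\to[-1,1]$, put

$$
\gamma_f:=(x_1,y)_\#\Big(\frac{1+f}2\,\lambda\Big)+(x_2,y)_\#\Big(\frac{1-f}2\,\lambda\Big).
$$

Every plan between $\mu$ and $\sigma$ has cost at least $\int\operatorname{dist}(\cdot,S)^rd\sigma$, and $\gamma_0$ attains this bound. The optimal plans are therefore those that match almost every target point with a nearest point of $S$. These are the measures $\gamma_f$ whose first marginal is $\mu$, that is, those for which $f\lambda$ has zero marginals. By Proposition 5.1,

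$$
\Gamma_o^r(\mu,\sigma)=\{\gamma_{t\chi}:-1\le t\le1\}.
$$

The endpoints are mutually singular because $|\chi|=1$.

Finally, for $v\in C_c^\infty(\mathbb R^3;\mathbb R^3)$,

$$
\big\langle\Xi_r[\gamma_{t\chi}]-\Xi_r[\gamma_0],v\big\rangle_\mu=\frac{tr}2\sum_{i=1}^2(-1)^i\int|y-x_i|^{r-2}\langle y-x_i,v(x_i)\rangle\,\chi\,d\lambda .
$$

Both integrals vanish, since $\mathsf D(\chi\lambda)=0$. Thus $\Xi_r$ is constant on $\Gamma_o^r(\mu,\sigma)$. Lemma 3.1 and, for $r=2$, formula (1.1) complete the proof. ∎

## Appendix A: First integrals for two skew lines

**Lemma A.1.** *Let $r\in(1,\infty)\setminus\{2\}$, and let $\kappa_1,\kappa_2$ be given by (5.4). Suppose that*

$$
\langle a(p),\kappa_1(p,q)\rangle=\langle b(q),\kappa_2(p,q)\rangle
$$

*on a product of non-degenerate intervals. Then $a(p)=(c_0,c_1p,0)$ for some constants $c_0,c_1$.*

*Proof.* Write $a=(a_0,a_1,a_2)$ and $b=(b_0,b_1,b_2)$. The identity reads $A=\omega H$, where

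$$
A:=a_0(p)-b_0(q),\qquad H:=b_1(q)\,p+b_2(q)(z+1)-a_1(p)\,q-a_2(p)(z-1).
$$

We first extend it to complex arguments. By (5.3), $\omega$ extends holomorphically to the convex set

$$
\Omega:=\{(p,q)\in\mathbb C^2:|\operatorname{Im}p|+|\operatorname{Im}q|<2\}.
$$

By (H1) and Cramer's rule, near each point of its interval, $a$ is a rational function of $p$ and of $\omega(p,q_1),\omega(p,q_2),\omega(p,q_3)$, for three fixed real numbers $q_j$. Thus $a$ is real analytic and extends meromorphically to the strip $|\operatorname{Im}p|<2$. The same holds for $b$, and the identity $A=\omega H$ persists in $\Omega$.

Suppose that $A\not\equiv0$. Choose $t\in\mathbb R$ such that $p:=t-\mathrm i$ is not a pole of $a$ and $A(p,\cdot)\not\equiv0$. Only countably many $t$ are excluded. For $|\operatorname{Im}q|<1$,

$$
\omega(p,q)=\frac{A(p,q)}{H(p,q)},
$$

and the right-hand side is meromorphic near $q=t+\mathrm i$. As $q$ tends to this point, (5.3) shows that $|\omega(p,q)|$ is comparable to $|q-t-\mathrm i|^{(r-2)/2}$. Hence $(r-2)/2$ is an integer. It is positive because $r>1$ and $r\ne2$.

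It follows that $\omega$ is a polynomial vanishing on the lines $q=p\pm2\mathrm i$, and that $a,b$ are rational. Restricting $A=\omega H$ to these lines gives

$$
b_0(p+2\mathrm i)=a_0(p)=b_0(p-2\mathrm i)
$$

for all but finitely many $p\in\mathbb C$. A periodic rational function is constant, so $A\equiv0$, a contradiction.

Therefore $A\equiv0$ and $H\equiv0$. In particular, $a_0$ is constant, and

$$
a_1(p)\,q+a_2(p)(z-1)=b_1(q)\,p+b_2(q)(z+1).
$$

By interpolation, both sides equal a polynomial of degree at most two in each variable. Its coefficients of $q^2$ and $q^0$ are $a_2(p)/4$ and $-a_2(p)(p^2+4)/4$. Both have degree at most two in $p$, so $a_2$ is constant. Likewise, $b_2$ is constant.

Comparing the monomials $q^2$ and $1$ gives $a_2=b_2$ and $-a_2=b_2$. Hence $a_2=b_2=0$. The remaining identity $a_1(p)\,q=b_1(q)\,p$ gives $a_1(p)=c_1p$. ∎
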